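\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Sel}{\mathsf{SS}}
\newcommand{\BS}{\mathsf{BS}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\FB}{\mathsf{FB}}

\title{The Efficiency of Buyer-Optimal Price Discrimination\\ with a Bayesian Seller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a monopolist's cost is known, the market segmentation that is best for buyers wastes no gains from trade \citep{BBM}. This fails when the cost is Bayesian and private, as in the model of \citet{DLTZ}. We determine exactly how badly it can fail. For arbitrary independent, finitely supported distributions of values and costs, every buyer-optimal segmentation, and also every Pareto-optimal one, realizes at least a $1/(1+\theta)\approx 0.6968$ fraction of the first-best gains from trade, where $\theta$ is determined by an explicit equation. The constant is tight. The proof sweeps the cost upward and amortizes the deadweight loss against the realized welfare, using a potential carried by the buyers who have already been priced out. The tight instances stack copies of one equal-surplus market at widely separated scales.

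\medskip
\noindent\textsc{JEL Classification:} D42, D82, D83.

\noindent\textsc{Keywords:} Price discrimination, Gains from trade, Deadweight loss.
\end{abstract}

\section{Introduction}

\emph{Deadweight loss} is the surplus forgone when a seller turns away buyers who value the good above its cost. Under a single monopoly price it can be almost all of the available surplus. Segmenting the market can remove it, and \citet{BBM}, henceforth BBM, showed that buyers need not pay for the removal. If the cost is known, a segmentation that maximizes buyer surplus is fully efficient. A mediator who controls buyer data and cares only about buyers therefore maximizes social welfare as well.

This alignment breaks once the mediator is unsure of the cost. Suppose that half of the buyers have value $2$ and half have value $4$, and that the cost is $0$ with probability $0.6$ and $1$ otherwise. Without segmentation, the low-cost seller is willing to charge $2$, the high-cost seller charges $4$, and buyers get $0.6$. To make the high-cost seller charge $2$, a segment needs two low-value buyers for each high-value one. An efficient segmentation thus gives buyers at most $0.5$, and the mediator prefers to let some trades fail.

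\paragraph{The question: from achievable outcomes to their efficiency.}
\citet{DLTZ} study segmentation with such a Bayesian seller. They describe the region of achievable (seller surplus, buyer surplus) pairs by a linear program of polynomial size, and they observe that the tips of BBM's triangle become blunt. Their program locates the buyer-optimal tip in any given instance, but it does not say how far from efficiency that tip can be. We ask: \emph{how much social welfare can be lost by segmenting in the buyers' interest?} A mediator deliberately destroys surplus in order to limit the seller's information rent, just as a monopolist does against buyers. One might therefore expect the realized fraction to vanish as the numbers of values and costs grow.

\subsection{Results and Techniques}

\paragraph{A tight constant.}
We show that the fraction stays bounded away from zero, and we find its infimum. Social welfare here means gains from trade, that is, value net of cost.

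\begin{informal}[Informal version of Theorem~\ref{thm:main}]
For independent, finitely supported values and costs, every buyer-optimal or Pareto-optimal segmentation attains at least a $1/(1+\theta)\approx0.6968$ fraction of the first-best welfare. No larger constant is possible, even for the most efficient buyer-optimal segmentation.
\end{informal}

No regularity or hazard rate condition is imposed on either distribution. Geometrically, the entire Pareto frontier of the achievable region lies in a strip of fixed relative width below the efficiency line. The proof uses only that buyers cannot gain from splitting the existing segments further. Hence any segmentation that falls below the bound, including the trivial one, can be refined so that buyers strictly gain and no seller type loses.

\paragraph{Regular markets and slow cost growth.}
We first reduce to segments in which buyers drop out one value at a time as the cost rises. If such a segment cannot be improved for buyers, then the cost distribution can grow only at a bounded rate just above each dropout point. The seller's optimality gives a similar bound on the mass of buyers just below each price. Lost trades pair these costs with these buyers.

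\paragraph{Amortizing the deadweight loss.}
The difficulty is that an excluded buyer keeps losing trades through many later price changes. We give each excluded buyer a reserve against her future losses. Its size depends on a clock that measures the surplus available from the buyers excluded after her. With this clock, the change in loss plus reserves at one price change can be bounded in terms of only two parameters, whatever the history. The guarantee then reduces to one inequality in two variables.

\paragraph{Stacking blocks.}
The analysis points to two moves that waste nothing: excluding buyers gradually along an equal-surplus curve, and excluding almost all remaining buyers at once while the cost distribution grows by a factor of about $2.83$. Alternating these moves at widely separated scales gives the tight instances.

\subsection{Further Related Work}

Apart from \citet{DLTZ}, the closest work is \citet{BHW}, who characterize the consumer-optimal segmentation for a monopolist who screens by quality. Their supply function plays the role of our cost distribution. They express consumer surplus through local information rents, reduce to regular markets, and show that it is optimal to give each value the same quality in all segments. Section~\ref{sec:regular} consists of finite versions of these tools, and we claim no novelty for it. \citet{HS22,HS23} study, with several products, when the surplus triangle fails and when a Pareto-improving segmentation exists. \citet{ABMT} bound the buyers' regret when the cost is chosen adversarially. \citet{GOZ} show that optimal verifiable disclosure by the informed party leads to efficient trade when private information is one-sided. We know of no earlier constant welfare guarantee for buyer-optimal segmentation with a private cost.

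Our benchmark is the one used in bilateral trade. \citet{DMSW} proved that a take-it-or-leave-it offer by a randomly chosen party attains a constant fraction of it, and \citet{Fei} and \citet{Jo} improved the constant. \citet{LQRW} showed that the optimal mechanism guarantees exactly $1/2$. Those mechanisms must elicit the buyer's value, whereas our mediator knows it but does not aim at welfare, so the guarantees are not comparable. For seller pricing alone, \citet{BM} and \citet{Fei} obtain constants under a monotone hazard rate. The idea of bounding lost trades by combining optimality conditions for both parties' offers comes from this literature. To our knowledge, the potential function and the tight instances are new.

\section{Preliminary}\label{sec:prelim}

We use the model of \citet{DLTZ}. Values lie in a finite set $\mathcal V\subset(0,\infty)$. A \emph{market} is a nonnegative mass function $f$ on $\mathcal V$, identified with its tail $F(x)=\sum_{v\ge x}f(v)$. The seller's cost is independent of the values and has finite support in $[0,\infty)$. We write $G(c)$ for the probability that it is \emph{at most} $c$.

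\paragraph{Segmentations and welfare.}
A seller with cost $c$ picks a price $x\in\mathcal V\cup\{\infty\}$ that maximizes $(x-c)F(x)$, where the price $\infty$ sells nothing and earns $0$. Buyers with value at least $x$ buy. A \emph{pricing rule} for $F$ selects an optimal price for each possible cost. A \emph{segmentation} of the aggregate market $F^*$ is a finite list of markets with sum $F^*$, each with a pricing rule. Segment weights are absorbed into the masses, and random tiebreaking corresponds to splitting a segment into proportional copies.

Let $\Sel$ and $\BS$ be the expected seller and buyer surplus, summed over segments, and let
\[
\SW=\Sel+\BS,\qquad \FB=\sum\nolimits_v f^*(v)\,\mathbb E_c\,(v-c)^+ .
\]
A segmentation is \emph{buyer-optimal} if it maximizes $\BS$. It is \emph{Pareto-optimal} if no segmentation weakly raises both $\Sel$ and $\BS$ and strictly raises one of them. Segments with the same pricing rule can be merged, so the set of achievable pairs is compact and both kinds exist.

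\begin{definition}[Unimprovable Segmentations]
A \emph{refinement} replaces each segment by a segmentation of it. A segmentation is \emph{unimprovable} if no refinement has larger buyer surplus.
\end{definition}

A refinement hurts no seller type, since the old prices remain available. Hence Pareto-optimal segmentations are unimprovable, as are buyer-optimal ones.

\paragraph{The constant.}
For $0\le x<1$ define the increasing convex functions
\[
\ell(x)=-\ln(1-x)-x,\qquad \lambda(x)=\frac{\ell(x)}{x}=\sum_{j\ge1}\frac{x^j}{j+1}.
\]

\begin{lemma}\label{lem:const}
There is a unique pair $(\tau,\theta)$ with $\tau\in(0,1)$ such that
\begin{equation}\label{eq:const}
\theta=\lambda(\tau),\qquad (1+\theta)(1-\tau)+\theta\ln\tau=1+\ln(e^\theta-1).
\end{equation}
It satisfies $0.5378<\tau<0.5379$ and $0.435<\theta<0.4352$.
\end{lemma}

\begin{theorem}\label{thm:main}
In the model above:
\begin{enumerate}
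\item[(i)] Every unimprovable segmentation satisfies $\SW\ge\FB/(1+\theta)$.
\item[(ii)] For every $\rho>1/(1+\theta)$ there is an instance in which every buyer-optimal segmentation has $\SW<\rho\cdot\FB$.
\end{enumerate}
\end{theorem}

Some buyer-optimal segmentation is always Pareto-optimal, so the constant is tight for both classes.

\section{Regular Markets and Slow Cost Growth}\label{sec:regular}

Fix a nonzero market $F$ and index its support as $v_1<\dots<v_n$. Write $f_i=f(v_i)$, $F_i=F(v_i)$ and $F_{n+1}=0$. An optimal price that sells anything lies in the support. Let $\pi_i(c)=(v_i-c)F_i$ and $\pi_{n+1}=0$. Then
\begin{equation}\label{eq:phi}
\pi_i(c)-\pi_{i+1}(c)=f_i\,(\phi_i-c),
\end{equation}
where $\phi_i=v_i-(v_{i+1}-v_i)F_{i+1}/f_i$ for $i<n$ and $\phi_n=v_n$. We call $\phi_i$ the \emph{indifference cost} of $v_i$. It is the discrete virtual value of \citet{Myerson}. The market is \emph{regular} if $\phi_1\le\dots\le\phi_n$.

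In a regular market, \eqref{eq:phi} shows that value $v_i$ is served only if $c\le\phi_i$. Under the lowest optimal prices it is served exactly when $c\le\phi_i$. The price $v_j$ leaves buyers $\sum_{j\le i<n}(v_{i+1}-v_i)F_{i+1}=\sum_{i\ge j}f_i(v_i-\phi_i)$. So the largest buyer surplus over pricing rules, attained by the lowest prices, is
\begin{equation}\label{eq:B}
B(F)=\sum\nolimits_i f_i\,(v_i-\phi_i)\,G(\phi_i).
\end{equation}

The next lemma is a weak form of the extremal market decomposition of \citet{DLTZ}; see also \citet[Lemma~1]{BHW}.

\begin{lemma}[Regular Segments Suffice]\label{lem:regular}
Every market with a given pricing rule is a finite sum of regular markets in each of which that rule remains optimal.
\end{lemma}

One can raise a single indifference cost by segmenting, while keeping the others fixed. By \eqref{eq:B}, this gives a necessary condition for unimprovability.

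\begin{lemma}[Slow Cost Growth]\label{lem:growth}
Let $F$ be regular, and suppose that no segmentation of $F$ has buyer surplus above $B(F)$. Then for all $i<n$,
\begin{equation}\label{eq:growth}
(v_i-c)\,G(c)\le(v_i-\phi_i)\,G(\phi_i)\qquad\text{whenever }\phi_i\le c\le\phi_{i+1}\text{ and }c<v_i .
\end{equation}
\end{lemma}

In words, a buyer of value $v_i$ who could make an offer to the seller would not gain by raising it from $\phi_i$ to $c$.

\section{Amortizing the Deadweight Loss}\label{sec:amortize}

Throughout this section, $F$ is a regular market that satisfies \eqref{eq:growth}, priced by its lowest optimal prices. The quantities $\SW$ and $\FB$ refer to $F$.

\subsection{Stages and the Potential}

Identify buyers with quantiles $y\in(0,F_1]$, and let $v(y)=v_i$ for $y\in(F_{i+1},F_i]$. For $i<n$, \emph{stage $i$} consists of the costs in $(\phi_i,\phi_{i+1}]$, all of which charge $v_{i+1}$. We assign to this stage a loss and a welfare:
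\begin{align*}
L_i&=\int_{(\phi_i,\phi_{i+1}]}\int_{F_{i+1}}^{F_1}(v(y)-c)^+\,dy\,dG(c),\\
W_i&=f_i(v_i-\phi_i)G(\phi_i)+\int_{(\phi_i,\phi_{i+1}]}\pi_{i+1}(c)\,dG(c)\ \ge 0 .
\end{align*}
No efficient trade is lost at costs $c\le\phi_1$ or $c>v_n$. Together with \eqref{eq:B}, this gives
\begin{equation}\label{eq:sum}
\FB-\SW=\sum\nolimits_{i<n}L_i,\qquad \SW\ge\sum\nolimits_{i<n}W_i .
\end{equation}

\begin{definition}[Potential]
For $i<n$ and $y\in(F_i,F_1]$, let
\[
t_i(y)=\frac{(v(y)-\phi_i)^+}{v_i-\phi_i},\qquad M_i(y)=\frac1{F_i}\int_{F_i}^y t_i(y')\,dy',\qquad \sigma_i(y)=\min\{1,\tau e^{M_i(y)}\}.
\]
The potential before stage $i$ is
\[
\Phi_i=G(\phi_i)\int_{F_i}^{F_1}(v(y)-\phi_i)^+\,\lambda\bigl(\sigma_i(y)\,t_i(y)\bigr)\,dy .
\]
We set $\Phi_n=0$. Note that $t_i(y)<1$ and $\Phi_1=0$.
\end{definition}

Buyer $y$'s share of $\Phi_i$ is her reserve. It equals her future loss if the cost distribution were to continue as $G(\phi_i+x(v_i-\phi_i))=G(\phi_i)/(1-\sigma_i(y)x)$. The rate $\sigma=1$ is the fastest that \eqref{eq:growth} allows. The most recently excluded buyer is covered only up to the rate $\tau$, and the rate rises with the clock $M_i$.

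\subsection{Reduction to Two Parameters}

A stage is summarized by the fraction $p\in(0,1)$ of the remaining buyers that it excludes, and by an effective growth factor $k\ge1$ of the cost distribution. Given $p$ and $k$, we always write
\[
q=1-p,\quad s=k-1,\quad a=\ln k,\quad \eta=1-\frac1k,\quad \alpha=\frac{q}{q+ps},\quad \beta=\frac{q}{q+pk}.
\]
For $t\in(0,1]$, let $\kappa=\kappa(t)=(k-s/t)^+\in[0,1]$, and define the convex function
\[
\ell_k(t)=\int_0^t\Bigl(\min\Bigl\{\frac1{1-c},k\Bigr\}-1\Bigr)dc=
\begin{cases}\ell(t),&t\le\eta,\\ a-s(1-t),&t\ge\eta.\end{cases}
\]
For a previously excluded buyer, the loss in the stage plus the change in her reserve will be bounded by $t\,\delta(\sigma,t)$, where
\[
\delta(\sigma,t)=\frac{\ell_k(t)}{t}+\kappa\,\lambda(\alpha\kappa\sigma t)-\lambda(\sigma t).
\]
The following quantities will bound the reserves of the newly excluded buyers and the total contribution of the older ones:
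\[
N=\frac p2\bigl(\lambda(\beta\tau)+\lambda(\alpha\tau)\bigr),\qquad
O=\int_\tau^1\Delta(\sigma)\frac{d\sigma}{\sigma},\quad\text{where }\ \Delta(\sigma)=\sup_{0<t\le\tau/\sigma}\delta(\sigma,t).
\]
They depend only on $p$ and $k$.

\begin{lemma}[Two Parameters Suffice]\label{lem:reduce}
Let $i<n$ and $A_i=(v_i-\phi_i)F_iG(\phi_i)$. There are $p\in(0,1)$ and $k\ge1$ such that
\[
W_i\ge A_i\,(pk+qa)\qquad\text{and}\qquad L_i+\Phi_{i+1}-\Phi_i\le A_i\,(pa+N+O).
\]
\end{lemma}

\begin{proposition}[One-Stage Inequality]\label{prop:stage}
For all $p\in(0,1)$ and $k\ge1$,
\[
pa+N+O\le\theta\,(pk+qa).
\]
\end{proposition}

Both are proved in Appendix~\ref{app:amortize}. They give the guarantee at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:regular}, we may refine the segmentation into regular segments without changing any price. It remains unimprovable. So each segment $F$ yields buyer surplus $B(F)$, has the same welfare as under its lowest optimal prices, and satisfies \eqref{eq:growth} by Lemma~\ref{lem:growth}. Lemma~\ref{lem:reduce} and Proposition~\ref{prop:stage} give $L_i+\Phi_{i+1}-\Phi_i\le\theta W_i$ for every $i<n$. Summing over $i$ and using \eqref{eq:sum} and $\Phi_1=\Phi_n=0$, we get $\FB-\SW\le\theta\cdot\SW$ in each segment. Both sides add over segments.
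\end{proof}

\section{Tightness by Stacking Blocks}\label{sec:tight}

The critical growth factor is $k_*=1/(1-e^{-\theta})$, and we write $\eta_*=1-1/k_*=e^{-\theta}$. Lemma~\ref{lem:const} gives $2.833<k_*<2.836$ and $\eta_*>0.6471$. Equation~\eqref{eq:const} is chosen to make the following identity hold. Its left side will be the loss in one block of the construction, and the bracket on its right side will be the welfare.

\begin{lemma}\label{lem:identity}
$\displaystyle \ln k_*+\int_\tau^1\frac{\ell_{k_*}(t)}{t^2}\,dt=\theta\Bigl(k_*+\ln\frac1\tau\Bigr)$.
\end{lemma}

\paragraph{The construction.}
Fix a number of blocks $R$, a scale $K\ge4$, and $\varepsilon\in(0,1/2]$. We leave the total masses of buyers and costs unnormalized, since they affect neither optimality nor $\SW/\FB$. Let $b_1=0$ and $b_{r+1}=b_r+\eta_*K^r$.

\begin{itemize}
\item \emph{Costs.} Let $G_0(b_r+xK^r)=k_*^{r-1}/(1-x)$ for $r\le R$ and $0\le x\le\eta_*$. Let $G_0$ be zero below $0$ and constant above $b_{R+1}$. The possible costs are the points $b_r+xK^r$ with $r\le R$ and $x$ in a fixed finite grid of $[0,\eta_*]$. At these points, set $G=G_0^{1-\varepsilon}$.
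\item \emph{Values.} For $r\le R$, block $r$ consists of the values $b_r+tK^r$ with $t$ in a fixed finite grid of $[\tau,1]$. Block $R+1$ is the single value $\bar v=b_{R+1}+\tau K^{R+1}$. For $v$ in block $r$, set
\[
F^*(v)=\frac{\Pi_r}{v-b_r},\qquad\text{where }\ \Pi_r=\Bigl(\frac{\tau K}{\tau K+\eta_*}\Bigr)^{r-1}.
\]
\end{itemize}
Both grids contain their endpoints and have mesh at most $\varepsilon$.

For $r\le R$, the seller with cost $b_r$ earns $\Pi_r$ from every price in block $r$, and also from the lowest price in block $r+1$. So $F^*$ is a valid tail, every value in block $r$ has indifference cost $b_r$, and $F^*$ is regular. Let $\SW_0$ be its welfare without segmentation, under the lowest optimal prices.

\begin{lemma}\label{lem:noseg}
Every buyer-optimal segmentation of $F^*$ has welfare at most $\SW_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $R$, and let $\varepsilon\to0$ and $K\to\infty$. In the variable $t$, the buyer mass of block $r\le R$, multiplied by $K^r$, converges weakly to the density $1/t^2$ on $[\tau,1]$ plus a unit atom at $1$. In the variable $x$, the cost mass on $(b_r,b_{r+1}]$ converges weakly to the density $k_*^{r-1}/(1-x)^2$ on $[0,\eta_*]$. Put $Z=\sum_{r=1}^Rk_*^{r-1}$.

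By \eqref{eq:B}, the buyer surplus tends to $Z(1+\ln(1/\tau))$. Every seller type earns between $\Pi_{R+1}$ and $\Pi_1=1$, so the seller surplus tends to the total cost mass $k_*^R=1+(k_*-1)Z$. Hence
\[
\SW_0\to1+Z\bigl(k_*+\ln(1/\tau)\bigr).
\]
Buyers in block $r$ do not trade with costs in $(b_r,b_{r+1}]$. Since $\int_0^{\eta_*}(t-x)^+(1-x)^{-2}dx=\ell_{k_*}(t)$, these pairs alone give
\[
\liminf\,(\FB-\SW_0)\ge Z\Bigl(\ln k_*+\int_\tau^1\frac{\ell_{k_*}(t)}{t^2}dt\Bigr)=\theta Z\bigl(k_*+\ln(1/\tau)\bigr),
\]
by Lemma~\ref{lem:identity}. As $Z\to\infty$ with $R$, we can choose $R$, and then $\varepsilon$ and $K$, so that $\SW_0<\rho\cdot\FB$. Lemma~\ref{lem:noseg} completes the proof.
\end{proof}

\appendix

\section{Missing Proofs in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
Substitute $\theta=\lambda(\tau)$ into the second equation of \eqref{eq:const}, and let $\Xi(\tau)$ be its left side minus its right side. From $\tau\lambda'(\tau)=\tau/(1-\tau)-\theta$ we get
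\[
\Xi'(\tau)=\lambda'(\tau)\Bigl(\ln\tau-\frac{e^\theta}{e^\theta-1}\Bigr)<0 .
\]
At $\tau=0.5378$ we have $\theta=0.43502\ldots$ and $\Xi>3\cdot10^{-4}$. At $\tau=0.5379$ we have $\theta=0.43516\ldots$ and $\Xi<-6\cdot10^{-5}$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:regular}}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
The markets for which the given rule is optimal form a pointed polyhedral cone. It suffices to show that its extreme rays are regular. Let $F$ be in the cone with $\phi_{i-1}>\phi_i$ for some $i$. By \eqref{eq:phi}, $\pi_i(c)<\max\{\pi_{i-1}(c),\pi_{i+1}(c)\}$ for every $c$. So all prices in $(v_{i-1},v_i]$ are strictly suboptimal for all costs. Moving a small mass between $v_{i-1}$ and $v_i$, in either direction, changes the demand only at these prices. As there are finitely many costs, both perturbed markets lie in the cone. They average to $F$ and are not proportional to it, so $F$ is not extreme.
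\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Fix $i$ and $c$ as in \eqref{eq:growth}. Put $\psi_i=c$, and $\psi_j=\phi_j$ for $j\ne i$. Then $\psi$ is nondecreasing, and $\phi_j\le\psi_j<v_j$ for $j<n$. We build a segmentation in which $v_j$ has indifference cost $\psi_j$ in every segment that contains it. This is a uniform segmentation in the sense of \citet{BHW}.

Start with one segment holding all buyers of value $v_n$, and process $j=n-1,\dots,1$. Let the current segment $d$ have total mass $m_d$ and lowest value $w_d\ge v_{j+1}$, so that $\sum_dm_d=F_{j+1}$. Put
\[
\mu=\frac{f_j(v_j-\psi_j)}{\sum_dm_d(w_d-v_j)}\le\frac{f_j(v_j-\phi_j)}{F_{j+1}(v_{j+1}-v_j)}=1 .
\]
Split a fraction $\mu$ off each segment $d$, and add to that part a mass $\mu m_d(w_d-v_j)/(v_j-\psi_j)$ of value $v_j$. The added masses sum to $f_j$. In each new segment $v_j$ has indifference cost $\psi_j$, and the indifference costs of higher values are unchanged.

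All final segments are regular. By \eqref{eq:B}, their lowest optimal prices give total buyer surplus $\sum_jf_j(v_j-\psi_j)G(\psi_j)$. This is at most $B(F)$ by assumption, which is \eqref{eq:growth}.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:amortize}}\label{app:amortize}

We begin with two observations. For $t<1$, direct substitution gives $\ell_k(t)+\ell(\kappa t)=\ell(t)$. Since $\alpha\le1$, it follows that $\delta(1,t)\le0$. Also $\delta(\sigma,t)\to0$ as $t\to0$. Thus
\begin{equation}\label{eq:signs}
\delta(1,t)\le0\ \text{ for }t<1,\qquad \Delta\ge0,\qquad \Delta(1)=0 .
\end{equation}

\subsection{The Reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
If $\phi_{i+1}\ge v_i$, which includes the case $i+1=n$, then $\Phi_{i+1}=0$. If $G(\phi_i)=0$, then \eqref{eq:growth} forces $G(c)=0$ for all $c\le\phi_{i+1}$ with $c<v_i$. In that case $A_i=L_i=\Phi_i=\Phi_{i+1}=0$, and there is nothing to prove.

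Otherwise, translate and rescale money, and rescale the two mass functions, so that $\phi_i=0$, $v_i=1$, $F_i=1$ and $G(0)=1$. This divides losses, welfare and potentials by $A_i$, and leaves $t$, $M$ and $\sigma$ unchanged. Let $p=f_i$ and $z=\phi_{i+1}$. Then $F_{i+1}=q$, $v_{i+1}=1/q$ and $0\le z\le1/q$. Write $t(y)=v(y)^+$, which equals $1$ on $(q,1]$ and $t_i(y)$ for $y>1$.

\paragraph{Loss and welfare.}
For $t\in[0,1]$ let
\[
\Lambda(t)=\int_{(0,z]}(t-c)^+dG(c)=\int_0^t\bigl(G(\min\{c,z\})-1\bigr)dc ,
\]
and let $\hat k=G(\min\{z,1\})$. By \eqref{eq:growth}, $\Lambda\le\ell_{\hat k}$. Define $k$ by $\ln k=\Lambda(1)$, so that $1\le k\le\hat k$. On $[0,\eta]$ we have $\Lambda\le\ell=\ell_k$. On $[\eta,1]$ the function $\Lambda$ is convex, $\ell_k$ is affine, and the two agree at $1$. So $\Lambda\le\ell_k$ on $[0,1]$, and
\begin{equation}\label{eq:loss}
L_i\le pa+\int_1^{F_1}\ell_k(t(y))\,dy .
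\end{equation}
The seller earns $1-qc=p+q(1-c)\ge0$ at each cost $c$ of the stage. Keeping only the costs up to $1$,
\[
W_i\ge p+p(\hat k-1)+q\Lambda(1)\ge pk+qa .
\]

\paragraph{The new potential.}
We claim that, with $t=t(y)$ and $\kappa=\kappa(t)$,
\begin{equation}\label{eq:newpot}
\Phi_{i+1}\le N+\int_1^{F_1}\kappa t\,\lambda(\alpha\kappa\sigma_it)\,dy ,
\end{equation}
where buyers with $t=0$ contribute nothing. This is trivial if $z\ge1$, so let $z<1$. Then $k\le G(z)\le1/(1-z)$ by \eqref{eq:growth}. For every $y>q$ it follows that
\begin{gather*}
G(z)(t-z)^+\le\frac{(t-z)^+}{1-z}=\Bigl(1-\frac{1-t}{1-z}\Bigr)^+\le\bigl(1-k(1-t)\bigr)^+=\kappa t,\\
t_{i+1}(y)=\frac{(t-z)^+}{1-z}\cdot\frac{q}{q+p/(1-z)}\le\beta\kappa t .
\end{gather*}
Put $A=q+pk\ge1$. Integrating the second bound gives $M_{i+1}(y)\le(y-q)/A$ for $y\le1$, and $M_{i+1}(y)\le p/A+M_i(y)$ for $y>1$. Moreover $\beta e^{p/A}\le\beta/(1-p/A)=\alpha$.

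For $y>1$ we therefore have $\sigma_{i+1}t_{i+1}\le\sigma_ie^{p/A}\beta\kappa t\le\alpha\kappa\sigma_it$, which gives the integral in \eqref{eq:newpot}. The buyers in $(q,1]$ contribute at most $\int_q^1\lambda(\tau\beta e^{(y-q)/A})\,dy$. The integrand is convex, so the trapezoid rule bounds this by $N$.

\paragraph{Removing the history.}
By \eqref{eq:loss} and \eqref{eq:newpot},
\[
L_i+\Phi_{i+1}-\Phi_i\le pa+N+\int_1^{F_1}\delta(\sigma_i,t)\,t\,dy .
\]
The price $1$ is optimal at cost $0$, so $t(y)\le1/y$ for $y>1$. Hence $M_i(y)\le\ln y$ and $t(y)\le e^{-M_i(y)}$. Where $\sigma_i=1$, the integrand is nonpositive by \eqref{eq:signs}. Where $\sigma_i<1$, we have $t\le\tau/\sigma_i$ and $t\,dy=dM_i=d\sigma_i/\sigma_i$. Since $\Delta\ge0$, the integral is at most $O$.
\end{proof}

\subsection{Elementary Estimates}

Define
\[
h(x)=x^2\lambda'(x)=\frac{x}{1-x}+\ln(1-x)=\sum_{j\ge2}\frac{j-1}{j}x^j .
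\]

\begin{lemma}\label{lem:elem}
Let $0<\mu\le1$ and $0<x<1$.
\begin{enumerate}
\item[(a)] $\lambda(\mu x)\le\mu\lambda(x)$ and $h(\mu x)\le\mu^2h(x)$.
\item[(b)] $h(\mu x)/h(x)$ and $-\ln(1-x)/\lambda(x)$ are nonincreasing in $x$.
\item[(c)] $\lambda(\alpha\tau)\le\theta q/(q+1.6sp)$ and $\lambda(\beta\tau)\le\theta q/(q+1.6kp)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds term by term. Part (b) follows from the standard fact that a ratio of power series with positive coefficients is nonincreasing if the ratios of corresponding coefficients are. Here those ratios are $\mu^j$ and $(j+1)/j$.

For (c), write $\lambda(x)=\int_0^1\frac{xu}{1-xu}du$ and $h(x)=\int_0^1\frac{x^2u}{(1-xu)^2}du$. Cauchy--Schwarz gives $\lambda^2\le h/2$, so $1/\lambda(x)-2/x$ is nonincreasing. Thus $1/\lambda(\mu\tau)\ge1/\theta+(2/\tau)(1/\mu-1)$. Take $\mu=\alpha$ and $\mu=\beta$, and use $2\theta/\tau>1.6$.
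\end{proof}

\subsection{Large Growth Factors}

Let $\delta_0$, $\Delta_0$ and $O_0(k)$ be $\delta$, $\Delta$ and $O$ with $\alpha$ replaced by $0$. They describe the limit $p\to1$.

\begin{lemma}\label{lem:O0}
For $k\ge7/3$, we have $O_0(k)\le\theta k-a$ and $O_0(k)\le\theta a-0.215$.
\end{lemma}

\begin{proof}
We first locate the maximizer of $\delta_0(\sigma,\cdot)$. Differentiation gives
\[
t^2\,\partial_t\delta_0(\sigma,t)=h(\min\{t,\eta\})-h(\sigma t)/\sigma ,
\]
which is nonnegative for $t\le\eta$ by Lemma~\ref{lem:elem}(a). For larger $t$ we use
\begin{equation}\label{eq:h}
h(\tau\eta/\eta_*)\le\tau\,h(\eta)\qquad\text{for }4/7\le\eta\le\eta_* .
\end{equation}
By Lemma~\ref{lem:elem}(b), it suffices to check this at $\eta=4/7$. There $\tau\eta/\eta_*<0.475$, and $h(0.475)<0.2605<0.2613<\tau h(4/7)$.

By \eqref{eq:h} and $\sigma\ge\tau$, if $7/3\le k\le k_*$ then $\delta_0$ is nondecreasing up to $t=\eta\tau/(\eta_*\sigma)$, so some maximizer is at least this large. If $k\ge k_*$, then $h(\tau)\le\tau h(\eta_*)\le\tau h(\eta)$, so $t=\tau/\sigma$ is a maximizer. In particular, Lemma~\ref{lem:identity} gives
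\[
O_0(k_*)=\int_\tau^1\Bigl(\frac{\ell_{k_*}(t)}{t}-\theta\Bigr)\frac{dt}{t}=\theta k_*-\ln k_* .
\]

Next, $\partial_k\delta_0=(1-\eta/t)^+\in[0,1]$. So $\Delta_0(\sigma)$ is Lipschitz in $k$, and wherever it is differentiable, its derivative is $(1-\eta/t)^+$ at a maximizer $t$. Also $\int_\tau^1(1-x\sigma/\tau)^+d\sigma/\sigma=\ell(1-x)$ for $\tau\le x<1$. Hence, almost everywhere,
\[
O_0'(k)\ge\ell(1/k_*)\ \text{ on }[7/3,k_*],\qquad O_0'(k)=\ell(1/k)\le\ell(1/k_*)\ \text{ on }[k_*,\infty).
\]
Since $\ell(1/k_*)=\theta-1/k_*$, the function $O_0$ lies below
\[
T(k)=\theta k-\ln k_*-k/k_*+1 .
\]
This is the tangent at $k_*$ to the convex function $\theta k-\ln k$, which proves the first bound.

For $k\ge k_*$ we have $1/k<\tau$, and so $\ell(1/k)\le\theta/k$. Therefore $\theta\ln k-O_0(k)$ is nondecreasing on $[k_*,\infty)$, and $\theta\ln k-T(k)$ is nondecreasing on $[7/3,k_*]$. The two agree at $k_*$. Thus for all $k\ge7/3$,
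\[
\theta a-O_0(k)\ge\ln k_*+\frac{7}{3k_*}-1-\theta\Bigl(\frac73-\ln\frac73\Bigr)>1.0413+0.8227-1-0.6468>0.215 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stage} for $k\ge7/3$]
For $t\le\tau/\sigma$ we have $\kappa\le(k-s\sigma/\tau)^+$, and Lemma~\ref{lem:elem}(a) gives $\kappa\lambda(\alpha\kappa\sigma t)\le\kappa^2\lambda(\alpha\tau)$. So
\[
O-O_0(k)\le\lambda(\alpha\tau)\int_1^{k/s}(k-sy)^2\,dy=\frac{\lambda(\alpha\tau)}{3s}\le\frac{\lambda(\alpha\tau)}{4}.
\]
By Lemma~\ref{lem:elem}(c), $k\ge7/3$ and $s\ge4/3$,
\[
N+\frac{\lambda(\alpha\tau)}4\le\theta q\Bigl(\frac{p/2}{q+1.6kp}+\frac{q/4+3p/4}{q+1.6sp}\Bigr)\le\theta q\Bigl(\frac{15}{112}+\frac{45}{128}\Bigr)<0.215\,q .
\]
Lemma~\ref{lem:O0} now gives
\[
pa+N+O\le p\bigl(a+O_0(k)\bigr)+q\bigl(O_0(k)+0.215\bigr)\le\theta(pk+qa).\qedhere
\]
\end{proof}

\subsection{Small Growth Factors}

\begin{lemma}\label{lem:small}
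For $1<k\le7/3$, at least one of the following holds:
\[
\text{\rm(A)}\ \ O\le0.342\,\bigl(a-\theta+\lambda(\alpha\tau)\bigr),\qquad\qquad
\text{\rm(B)}\ \ O\le\min\{0.203\,a,\ 0.167\}.
\]
\end{lemma}

\begin{proof}
Substitute $x=\sigma t\in(0,\tau]$. Then
\[
\delta=\frac\sigma x\,\ell_k\Bigl(\frac x\sigma\Bigr)+\kappa\lambda(\alpha\kappa x)-\lambda(x),\qquad \kappa=\Bigl(k-\frac{s\sigma}x\Bigr)^+ .
\]
For fixed $x$ this is convex in $\sigma\in[\tau,1]$. Indeed, the first term is a perspective of a convex function, and the second is an increasing convex function of the convex function $\kappa$. So $\Delta$ is convex, and \eqref{eq:signs} gives
\[
O\le\Delta(\tau)\int_\tau^1\frac{1-\sigma}{1-\tau}\frac{d\sigma}\sigma=\lambda(1-\tau)\,\Delta(\tau)\le0.342\,\Delta(\tau).
\]

It remains to bound $\Delta(\tau)$. We have $t\,\delta(\tau,t)=\int_0^t(P-Q)$, where $1/Q(c)=1-\tau c$ and
\[
1/P(c)=1-c\ \text{ for }c\le\eta,\qquad 1/P(c)=1/k-\alpha\tau(c-\eta)\ \text{ for }c\ge\eta .
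\]
Let $u(t)=t^2\partial_t\delta(\tau,t)$. Then $u(0)=0$ and $u'=t(P'-Q')$. On $(0,\eta)$, $P'-Q'=P^2-\tau Q^2>0$. On $(\eta,1)$, $P'-Q'=\tau(\alpha P^2-Q^2)$ has the sign of $\sqrt\alpha/Q-1/P$, which is affine with slope $\tau(\alpha-\sqrt\alpha)\le0$. So $u$ first rises and then possibly falls. If $u(1)\ge0$, then $u\ge0$ throughout, so $\Delta(\tau)=\delta(\tau,1)=a-\theta+\lambda(\alpha\tau)$ and (A) holds.

Suppose that $u(1)<0$. We have
\[
u(1)=\frac{k}{1-\alpha\tau}-\frac1{1-\tau}-\bigl(a-\theta+\lambda(\alpha\tau)\bigr).
\]
As a function of $\alpha$, this equals $s/(1-\tau)-a>0$ at $1$, so it vanishes at some $\alpha'\in(\alpha,1)$. Since $\delta$ is nondecreasing in $\alpha$, the previous paragraph applied with $\alpha'$ gives
\[
0\le\Delta(\tau)\le D:=a-\theta+\lambda(\alpha'\tau)\le a,\qquad 1+(1-\tau)D=\frac{k(1-\tau)}{1-\alpha'\tau}.
\]
Let $C=-\ln(1-\tau)/\theta=\tau(1+1/\theta)<1.775$. Taking logarithms and using Lemma~\ref{lem:elem}(b),
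\[
\ln\bigl(1+(1-\tau)D\bigr)\ge a+C\lambda(\alpha'\tau)-C\theta=a-C(a-D).
\]
Hence $1.775D-\ln(1+0.4622D)\le0.775a$. The left side is at least $1.3128D$, so $D\le0.591a$. The left side is also increasing in $D$ and exceeds $0.659$ at $D=0.486$, whereas $0.775a<0.657$. So $D<0.486$. Multiplying the two bounds on $D$ by $0.342$ gives (B).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stage} for $k\le7/3$]
If $k=1$, then $a=O=0$ and $N\le\theta p$, as required. Let $0<s\le4/3$ and put $\omega=q/p$. We treat the two alternatives of Lemma~\ref{lem:small} in turn.

\paragraph{Case (A).}
Let $E=\bigl(\theta(pk+qa)-pa-N-O\bigr)/(\theta p)$. We must show that $E\ge0$. Substituting (A) and Lemma~\ref{lem:elem}(c), and using $1/p=1+\omega$,
\[
E\ge s+\frac{0.8k}{\omega+1.6k}+\frac{s\,(1.3472+0.5472\omega)}{\omega+1.6s}+\Bigl(1-\frac{0.342}\theta\Bigr)\omega a-\frac{1.342}{\theta}\,a .
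\]
Put $w=\omega+1.6k$. Since $1.347-0.876s>0$, the third term is at least $0.547s+s(1.347-0.876s)/w$. The last two terms sum to at least $0.213\,\omega a-3.086a$. With $\Gamma=0.8+2.147s-0.876s^2>0$, this gives
\[
E\ge1.547s+\frac\Gamma w+0.213\,aw-(3.427+0.341s)\,a .
\]
The function $s/\ln(1+s)=\int_0^1(1+s)^xdx$ is concave. Comparing values at $s=0$ and $s=4/3$ therefore shows that $s\ge(1+0.43s)a$. Together with the AM--GM inequality, this yields
\[
E\ge\sqrt{0.852\,a\Gamma}-(1.88-0.324s)\,a .
\]
Using $a\le s/(1+0.43s)$ once more, it suffices to note that
\[
0.852\,\Gamma\,(1+0.43s)-s(1.88-0.324s)^2\ge0.68-1.413s+1.258s^2-0.426s^3>0 .
\]
The first inequality holds coefficient by coefficient. The cubic is decreasing, because its derivative has negative discriminant, and its value at $s=4/3$ exceeds $0.02$.

\paragraph{Case (B).}
Since $s\le4/3$, we have $1.6k\ge2.8s$. By Lemma~\ref{lem:elem}(c),
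\[
N\le\frac{\theta q}2\Bigl(\frac1{\omega+2.8s}+\frac1{\omega+1.6s}\Bigr)\le\frac{\theta q}{\omega+2s}=\frac{\theta}{1/p+2s/q}\le\theta\Bigl((1-\mu)^2p+\frac{\mu^2q}{2s}\Bigr)
\]
for every real $\mu$. The second inequality follows by clearing denominators, and the last is Cauchy--Schwarz. Writing $O=pO+qO$, we see that it suffices to find $\mu$ with
\begin{equation}\label{eq:mu}
a+O+\theta(1-\mu)^2\le\theta k\qquad\text{and}\qquad O+\frac{\theta\mu^2}{2s}\le\theta a .
\end{equation}

If $a\ge0.8$, take $\mu=1$. The first condition holds because $\theta k-\ln k\ge1+\ln\theta>0.167$ for all $k>0$. The second holds because $s>1.225$, so that $O+\theta/(2s)<0.167+0.178<0.8\,\theta$.

If $a\le0.8$, take $\mu=a+a^2/5$. The Taylor series of $k=e^a$ up to order four gives $\mu^2\le as$ and
\[
k-(1-\mu)^2\ge3a-\frac{a^2}{10}-\frac{7a^3}{30}\ge2.77a>\frac{1.203\,a}{\theta}.
\]
Since $O\le0.203a<\theta a/2$, both conditions in \eqref{eq:mu} follow.
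\end{proof}

\section{Missing Proofs in Section~\ref{sec:tight}}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Take $k=k_*$, so that $\eta=e^{-\theta}>\tau$. An antiderivative of $\ell(t)/t^2$ is $(1-t)\ln(1-t)/t$, so the integral over $[\tau,\eta]$ equals $(1-\tau)(1+\theta)-a/s$. The integral over $[\eta,1]$ equals $(a-s)/s+\theta s$. Their sum is $(1-\tau)(1+\theta)-1+\theta s$. By \eqref{eq:const} and $\ln(e^\theta-1)=\theta-a$, this is $\theta\ln(1/\tau)+\theta k-a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noseg}]
Let $v$ be in block $r\le R$. We claim that $b_r$ is the unique maximizer of $(v-c)G(c)$ over real $c$. Since $G\le G_0^{1-\varepsilon}$ with equality at $b_r$, it suffices to prove this for $(v-c)G_0(c)^{1-\varepsilon}$. That function is nonpositive outside $[0,v)$, and is positive and continuous on $[0,v)$. For $j\le R$ and $c\in(b_j,b_{j+1})$ with $c<v$, its logarithmic derivative is
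\[
\frac{1-\varepsilon}{b_j+K^j-c}-\frac1{v-c}.
\]
For $j\ge r$ this is negative, because $v\le b_j+K^j$. For $j<r$ it is positive, because $b_j+K^j-c\le K^{r-1}$, $v-c\ge\tau K^r$ and $(1-\varepsilon)\tau K>1$. Above $b_{R+1}$ the function is decreasing. This proves the claim.

Now take a buyer-optimal segmentation, and make its segments regular by Lemma~\ref{lem:regular}. By \eqref{eq:B}, a unit of buyers with value $v$ and indifference cost $\phi$ accounts for at most $(v-\phi)G(\phi)$ of the buyer surplus. The top value $\bar v$ always has indifference cost $\bar v$ and accounts for nothing. By the claim, the total is at most $B(F^*)$, with equality only if every value of each block $r\le R$ has indifference cost $b_r$ in every segment that contains it. Equality must hold, since the unsegmented market attains $B(F^*)$.

Thus buyers in block $r\le R$ trade only at costs $c\le b_r$, and buyers of value $\bar v$ only at costs $c\le\bar v$. All such trades have nonnegative gains, and all of them take place in the unsegmented market. So the welfare is at most $\SW_0$.
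\end{proof}

\end{document}
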